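# On the Complexity of Learning a Complete Truth Table with a Small Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that loading a 6 node network with arbitrary Boolean node functions is $\mathcal{NP}$ complete even when the task set is an entire truth table. The problem stays hard if the learner may choose the architecture and use any fixed number of nodes of the same fan-in. The proof also shows that it is $\mathcal{NP}$ hard to tell whether the three-party number-on-the-forehead communication complexity of a total function is at most 6 or exceeds any given constant. Under quasipolynomial reductions the gap becomes 6 versus $n^{\Omega(1)}$. All reductions are deterministic.

## 1 Introduction

Judd [14] proved that loading tasks onto a neural network is $\mathcal{NP}$ complete, and Blum and Rivest [6] proved the same for three threshold nodes. Parberry [17] obtained a 6 node bound that does not rely on the nodes being threshold functions. In effect his input nodes are look-up tables, so that stronger node functions do not help. Related results on decomposing partially defined functions are due to Boros et al. [7].

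These proofs leave the learner two grounds for hope. The architecture is imposed, and the tasks occupy a few carefully chosen inputs. The second point is essential to Parberry's argument. Given the whole truth table of $f$, it is easy to write $f=c(v_1(x),v_2(y),v_3(z))$ with one-bit look-up tables $v_i$ whenever this can be done, by comparing slices of the table. More generally, missing entries are a familiar source of hardness. Circuit minimization is $\mathcal{NP}$ hard for partial tables under randomized reductions (Hirahara [11]), while the classical results for complete tables concern restricted forms such as DNF [1].

We remove both grounds at once. For every constant $K$, it is $\mathcal{NP}$ hard to distinguish complete truth tables computed by one particular 6 node architecture from those computed by no $K$ node network of the same fan-in, whatever its wiring and its Boolean node functions. The fan-in is about two thirds of the number of inputs. This is a hardness of approximation theorem for minimum circuit size, on total functions, in the medium fan-in model of Hrubeš and Rao [13].

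We first treat networks in which the inputs form three bundles and no node reads from all three. These are essentially the number-on-the-forehead protocols of Chandra, Furst, and Lipton [8]. For two parties, the communication complexity of a total function is $\mathcal{NP}$ hard to compute exactly (Hirahara, Ilango, and Loff [12]), and hard to approximate under cryptographic assumptions (Kushilevitz and Weinreb [16]). However, it lies between the logarithm of the matrix rank and the rank plus one, so bounded cost can be recognized efficiently. We show that with three parties no approximation guarantee that depends only on the optimum is possible in polynomial time, unless $\mathcal P=\mathcal{NP}$. We know of no earlier $\mathcal{NP}$ hardness result for total functions in this model.

Section 2 gives the definitions and the published results that we use. Section 3 contains the two theorems and their proofs, and Section 4 discusses what is left open.

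## 2 The Complete Loading Problem

Let $\mathbb B=\{0,1\}$, identified with the field of two elements. An *architecture* is a directed acyclic graph of inputs and nodes, with one node designated as the output. A *network* assigns to each node a Boolean function of its predecessors. All functions are allowed, so our lower bounds hold for every Boolean node function set. A node *reads* the inputs that are among its predecessors, and its *fan-in* is the total number of its predecessors.

There will be $3n$ inputs, in three *bundles* $x,y,z\in\mathbb B^n$. A *complete task set* is the truth table of a function $f:\mathbb B^{3n}\to\mathbb B$. Running times are measured against its length $2^{3n}$.

The *cascade* is the following 6 node architecture. Its nodes read, in order,
$$(x,z),\quad (x,y),\quad (y,z),\quad (x,z),\quad (x,y),\quad (y,z).$$
Each node after the first also receives the value of the node before it, and the last is the output. Its fan-in is $2n+1$. Some limit on fan-in is necessary, since one node that reads everything can compute any $f$.

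> **Complete Loading with $K$ Nodes**
> INSTANCE: The truth table of a function $f:\mathbb B^{3n}\to\mathbb B$.
> QUESTION: Is $f$ computed by a network, of any architecture, with at most $K$ nodes of fan-in at most $2n+1$?

For fixed $K$ this is in $\mathcal{NP}$, because the node functions can be guessed as tables.

In a *protocol*, each of three players sees a different pair of bundles, and they write bits on a blackboard until its contents determine the answer. Let $\mathrm D(f)$ be the least worst-case number of bits in a deterministic protocol. Let $\mathrm R(f)\le \mathrm D(f)$ be the corresponding number with public coins and error $1/3$. If the cascade computes $f$, then $\mathrm D(f)\le6$. In a deterministic protocol, the indicator of the inputs that produce a given transcript has the form $\gamma(x,y)\alpha(x,z)\beta(y,z)$, with Boolean factors.

A *projection game* consists of a simple bipartite graph, label sets $\Sigma$ and $\Gamma$ for its left and right vertices, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labelling $w$ satisfies $e=(u,v)$ if $\pi_e(w_u)=w_v$. The *value* is the largest fraction of edges that can be satisfied. In the *$t$-fold repetition*, vertices, edges, and labels are $t$-tuples, and the maps act coordinatewise. We use two facts.

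**Fact 1** (the PCP theorem [3, 4] with parallel repetition [19]). Given a 3CNF formula of length $s$ and $0<\delta<1/2$, one can construct in time $s^{O(\log(1/\delta))}$ a projection game that has value 1 if the formula is satisfiable, and value at most $\delta$ otherwise. Its label sets depend only on $\delta$ and have size $\delta^{-O(1)}$.

**Fact 2** (Rao [18]). There is an absolute constant $\kappa>0$ such that the $t$-fold repetition of any projection game of value at most $1/2$ has value at most $2^{-\kappa t}$.

Averages over finite sets are uniform unless otherwise stated. A *kernel* on a finite set $\Omega$ is a function $G:\Omega^2\to\mathbb R$, acting by $(GA)(P)=\mathbb E_{P'}G(P,P')A(P')$. We write $\|G\|$ for its $L^2$ operator norm and $\|G\|_\infty$ for its largest absolute entry. With this normalization, $\operatorname{tr}GG^*=\mathbb E\,G^2$.

## 3 The Main Result

**Theorem 3.1** *For every constant $K$, it is $\mathcal{NP}$ hard to distinguish truth tables $f$ computed by the cascade from those with $\mathrm R(f)>K$. Moreover, there is an $\varepsilon_0>0$ such that the same problem with $n^{\varepsilon_0}$ in place of $K$ has no quasipolynomial time algorithm, unless every problem in $\mathcal{NP}$ has one.*

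We start with a function that is defined only under a promise, and that is easy exactly when a given formula is satisfiable. To make it total, somebody must check the promise without learning the answer. The bundles $x$ and $y$ will each list many labelled candidates for $z$. The player who sees $x$ and $y$ checks the promise on all common candidates at once, without knowing which one is $z$. The other two players know $z$, but do not know which other candidates are common.

**The partial function.** Let $\varphi$ be a 3CNF formula of length $s$, and let $c\ge1$ be an integer. Put
$$k=2c+4,\qquad \rho=20k,\qquad t=\lceil\rho/\kappa\rceil .$$
Take the game of Fact 1 with $\delta=1/(2\rho)$. From now on $u$, $v$, $e=(u,v)$, and $\pi_e$ refer to its $t$-fold repetition. Define three vector spaces over $\mathbb B$:

- $\mathcal F$ is spanned by the functions $\Sigma^t\to\mathbb B$ that depend on at most one coordinate.
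- $\mathcal Q$ is spanned by the functions $\Sigma^t\to\mathbb B$ that depend on at most two coordinates.
- $\mathcal B$ is spanned by the functions $\Gamma^t\to\mathbb B$ that depend on at most one coordinate.

Let $\mathcal A=\mathcal F\times\mathcal Q$. For an edge $e$ and $p=(p_1,p_2)\in\mathcal A$, let $V_{e,p}$ be the set of pairs $(a,b)\in\mathcal A\times\mathcal B$ for which
$$a_1p_1+p_2+b\circ\pi_e+a_2 \tag{1}$$
is a constant function on $\Sigma^t$. Call the constant $g=g(a,b)$. The set $V_{e,p}$ is an affine space in which $a_1$, $b$, and $g$ can be chosen freely and determine $a_2$. For real functions $A$ on $\mathcal A$ and $B$ on $\mathcal B$, put
$$T_{e,p}(A,B)=\mathbb E_{(a,b)\in V_{e,p}}(-1)^gA(a)B(b).$$

The next proof uses Håstad's method of Fourier decoding [10]. The use of a product term to force low rank comes from Khot and Saket [15], and odd sets of labels appear in Arora et al. [2].

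**Lemma 3.2** *Suppose $\varphi$ is unsatisfiable. If $\mathbb EA_u^2\le1$ and $\mathbb EB_v^2\le1$ for all $u$ and $v$, then*
$$\mathbb E_{e,p}\,T_{e,p}(A_u,B_v)^2\le2^{1-\rho}.$$

PROOF: Form a new projection game on the graph of Fact 1. Its labels are the subsets of $\Sigma$ and of $\Gamma$ whose size is odd and at most $\rho$. A set projects to the set of labels that have an odd number of preimages in it. Picking a random member of each set satisfies an original edge with probability at least $1/\rho$ whenever the new edge is satisfied. The new game therefore has value at most $1/2$, and by Fact 2 its $t$-fold repetition has value at most $2^{-\rho}$.

Index the Fourier coefficients of $A_u$ by pairs $(\theta,\chi)$ of linear functionals on $\mathcal F$ and $\mathcal Q$. Write $\chi_{p_1}(a_1)=\chi(a_1p_1)$ and $\chi_e(b)=\chi(b\circ\pi_e)$. Substituting for $a_2$ and averaging over $a_1,b,g$ gives
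$$T_{e,p}(A_u,B_v)=\sum_{\chi(1)=1}\widehat A_u(\chi_{p_1},\chi)\,\widehat B_v(\chi_e)\,(-1)^{\chi(p_2)}.$$
Let $\operatorname{rk}\chi$ be the rank of the bilinear form $\chi(a_1p_1)$ on $\mathcal F$. For random $p_1$, the functional $\chi_{p_1}$ is uniform on a space of dimension $\operatorname{rk}\chi$. Put $\sigma_u(\chi)=\sum_\theta\widehat A_u(\theta,\chi)^2$. Averaging the square over $p_2$ and then $p_1$, we obtain
$$\mathbb E_p\,T_{e,p}(A_u,B_v)^2\le\sum_{\chi(1)=1}2^{-\operatorname{rk}\chi}\,\sigma_u(\chi)\,\widehat B_v(\chi_e)^2 .$$
Both $\sigma_u$ and $\widehat B_v^2$ have total mass at most 1. Hence the terms with $\operatorname{rk}\chi>\rho$ contribute at most $2^{-\rho}$.

For any other term, let $S_i(\chi)$ be the set of $j\in\Sigma$ such that $\chi$ takes the value 1 on the indicator of "coordinate $i$ equals $j$". Its size is odd because $\chi(1)=1$. Its size is at most $\rho$ because the bilinear form is diagonal on these indicators, with $|S_i(\chi)|$ ones on the diagonal. Define subsets of $\Gamma$ from a functional on $\mathcal B$ in the same way. Then $S_i(\chi)$ projects to $S_i(\chi_e)$.

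Now let $u$ draw a functional according to $\sigma_u$, let $v$ draw one according to $\widehat B_v^2$, and let each use its sets $S_1,\dots,S_t$ as a label. A vertex answers arbitrarily if it draws nothing or its sets are illegal. The expected fraction of satisfied edges in the repeated new game is at least the average over $e$ of the remaining terms. They too contribute at most $2^{-\rho}$. □

**The total function.** Put
$$L=\dim\mathcal A+\dim\mathcal B,\qquad d=20kL^2,\qquad m=3d,\qquad Z=\mathbb B^m .$$
These depend only on $c$, and $m=c^{O(1)}$. Identify the set $\mathcal A$ with a finite field of the same size. The arguments of $f$ are
$$x=(u,\xi,r),\qquad y=(v,\eta,r'),\qquad z\in Z,$$
where $\xi:\mathbb B^d\to Z\times\mathcal A$ and $\eta:\mathbb B^d\to Z\times\mathcal B$ are affine maps, and $r,r'\in\mathcal A^d$. The pair $(x,y)$ determines $p=\sum_i r_ir'_i$, computed in the field.

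Say that $x$ *lists* $z$ if the $Z$-component of $\xi$ is injective and $(z,a)$ is in the image of $\xi$ for some $a$. Write $a(x,z)$ for this unique $a$, and put $a(x,z)=0$ if $x$ does not list $z$. Define listing by $y$, and $b(y,z)$, in the same way. Let $W(x,y)$ be the set of $z$ listed by both. Call $(x,y)$ *good* if $e=(u,v)$ is an edge and
$$(a(x,z),b(y,z))\in V_{e,p}\quad\text{for every }z\in W(x,y).$$
Define
$$f(x,y,z)=\begin{cases}g(a(x,z),b(y,z))&\text{if $(x,y)$ is good and }z\in W(x,y),\\0&\text{otherwise.}\end{cases}$$
Encode $x$ and $y$ by strings of a common length $n_0\ge m$, with $n_0\le c^{O(1)}\cdot O(\log s)$. A string that encodes nothing is read as a fixed default value. The table of $f$ can be written in time $2^{O(n_0)}$.

Suppose $\varphi$ is satisfiable, and let $w$ satisfy every edge. The constant (1) can then be found by evaluating it at $w_u$, where $b\circ\pi_e$ takes the value $b(w_v)$. With $a=a(x,z)$ and $b=b(y,z)$, the cascade computes $f$ as in Table 1.

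| Node | Reads | Value |
|---|---|---|
| $o_1$ | $x,z$ | $a_1(w_u)$ |
| $o_2$ | $x,y$ | $o_1\,p_1(w_u)+p_2(w_u)$ |
| $o_3$ | $y,z$ | $o_2+b(w_v)$ |
| $o_4$ | $x,z$ | $(o_3+a_2(w_u))\wedge[x\text{ lists }z]$ |
| $o_5$ | $x,y$ | $o_4\wedge[(x,y)\text{ is good}]$ |
| $o_6$ | $y,z$ | $o_5\wedge[y\text{ lists }z]$ |

Table 1: Node functions when $\varphi$ is satisfiable. Sums are modulo 2.

For the converse we need to know that a player gains little from seeing a whole list.

**Lemma 3.3** *Let $\Omega$ be a finite vector space over $\mathbb B$, and let $\xi:\mathbb B^d\to\Omega$ be a uniformly random affine map. Let $i_0,\dots,i_k$ be uniformly random affinely independent points of $\mathbb B^d$, and put $\tau=(\xi(i_2),\dots,\xi(i_k))$. For each $\xi$, let $\alpha_\xi:\Omega\to[-1,1]$ be arbitrary. Define*
$$M(P,P')=\mathbb E[\alpha_\xi(P)\alpha_\xi(P')\mid\xi(i_0)=P,\ \xi(i_1)=P'],$$
*and define $M(P,P';\tau)$ by conditioning on $\tau$ as well.*

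*(a) For all $P,P'$, we have $\mathbb E_\tau|M(P,P';\tau)-M(P,P')|\le2^{k+1-d/2}$.*

*(b) For every kernel $G$ on $\Omega$ and every integer $q\ge1$,*
$$|\mathbb E_{P,P'}G(P,P')M(P,P')|\le\big(\operatorname{tr}(GG^*)^q\big)^{1/(2q)}+4\cdot2^{-d/(2q)}\|G\|_\infty .$$

PROOF: We use throughout that $\xi$ sends affinely independent points to independent uniform points.

(a) Condition on $\xi(i_0)=P$ and $\xi(i_1)=P'$. Let $\sigma(\tau)$ be the sign of $M(P,P';\tau)-M(P,P')$, minus the mean of that sign. The quantity to be bounded equals $\mathbb E[\alpha_\xi(P)\alpha_\xi(P')\sigma(\tau)]$. By Cauchy–Schwarz its square is at most $\mathbb E[\sigma(\tau)\sigma(\tau')]$, where $\tau'$ comes from a fresh choice of $i_2,\dots,i_k$ with the same $\xi,i_0,i_1$. The $2k$ indices involved are affinely independent except with probability at most $2^{2k-d}$. When they are, the expectation is zero. Since $|\sigma|\le2$, the claim follows.

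(b) The left side is the absolute value of the average of
$$G(\xi(i),\xi(i'))\,\alpha_\xi(\xi(i))\,\alpha_\xi(\xi(i'))$$
over $\xi$ and $i\ne i'$. Allowing $i=i'$ changes it by at most $2^{1-d}\|G\|_\infty$. Let $G_\xi(i,i')=G(\xi(i),\xi(i'))$. The new average is bounded in absolute value by
$$\mathbb E\|G_\xi\|\le\big(\mathbb E\operatorname{tr}(G_\xi G_\xi^*)^q\big)^{1/(2q)}.$$
This trace is the average of a product of $2q$ entries around a cycle of $2q$ independent indices. The indices are affinely independent except with probability at most $2^{2q-d}$. So the expected trace is at most $\operatorname{tr}(GG^*)^q+2^{2q-d}\|G\|_\infty^{2q}$, and the claim follows by taking roots. □

**The hard distribution.** Consider the following experiment.

1. Choose an edge $e=(u,v)$ and vectors $r,r'$ uniformly. These determine $p$.
2. For $0\le j\le k$, choose $(z^j,a^j,b^j)$ independently and uniformly from $Z\times V_{e,p}$. Write $P^j=(z^j,a^j)$, $Q^j=(z^j,b^j)$, and $g^j=g(a^j,b^j)$.
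3. Choose affinely independent $i_0,\dots,i_k$ uniformly, and choose $\xi$ uniformly subject to $\xi(i_j)=P^j$ for all $j$. Independently, choose $\eta$ from the $Q^j$ in the same way.

The $Z$-components of $\xi$ and $\eta$ are together specified by $2d-k+1$ independent uniform points of $\mathbb B^{3d}$. With probability at least $1/2$ these points are affinely independent. In that event $W(x,y)$ is exactly the affine span of $z^0,\dots,z^k$, and $(x,y)$ is good because $V_{e,p}$ is affine. Let $\mu$ be the distribution of $(x,y)$ conditioned on this event.

**Lemma 3.4** *If $\varphi$ is unsatisfiable, then for all functions $\alpha,\beta$ with values in $[-1,1]$,*
$$\mathbb E_{(x,y)\sim\mu}\Big(\mathbb E_{z\in W(x,y)}(-1)^{f(x,y,z)}\alpha(x,z)\beta(y,z)\Big)^2\le2^{-2c}.$$

PROOF: *Reduction to two points.* In the unconditioned experiment, let $S$ be the average of $(-1)^{g(a,b)}\alpha(x,z)\beta(y,z)$ over the $2^k$ affine combinations $(z,a,b)$ of the chosen points. The left side of the lemma is at most $2\,\mathbb ES^2$. The experiment is invariant under a change of affine basis of these combinations, and such changes act transitively on ordered pairs of distinct combinations. Hence $\mathbb ES^2\le2^{-k}+|I|$, where
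$$I=\mathbb E\big[(-1)^{g^0+g^1}\alpha(x,z^0)\alpha(x,z^1)\beta(y,z^0)\beta(y,z^1)\big].$$

*Making $p$ independent.* Fix $e$, $p$, and the choices in steps 2 and 3. The integrand is then a product $\phi(r)\phi'(r')$ of functions bounded by 1. For a nontrivial additive character of the field, the kernel obtained by applying it to $\sum r_ir_i'$ has orthogonal rows and norm $|\mathcal A|^{-d/2}$. Expanding an indicator in characters gives
$$\Big|\mathbb E_{r,r'}\Big(\big[\textstyle\sum r_ir'_i=p\big]-|\mathcal A|^{-1}\Big)\phi(r)\phi'(r')\Big|\le|\mathcal A|^{-d/2}.$$
So $I$ changes by at most $|\mathcal A|^{1-d/2}\le2^{1-d/2}$ if $p$ is instead drawn uniformly and independently of $r,r'$. Make this change, and fix $r,r'$ so as to maximize the absolute value of the expectation.

*Forgetting the other points.* Let $M_u$ be the kernel of Lemma 3.3 for $\Omega=Z\times\mathcal A$ and $\alpha_\xi(z,a)=\alpha((u,\xi,r),z)$. Define $M'_v$ on $Z\times\mathcal B$ from $\beta$ in the same way. Given $e$, $p$, and all $k+1$ points, the maps $\xi$ and $\eta$ are independent. The expectation is therefore
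$$\mathbb E\big[(-1)^{g^0+g^1}M_u(P^0,P^1;P^2,\dots,P^k)\,M'_v(Q^0,Q^1;Q^2,\dots,Q^k)\big].$$
Given $e$, $p$, and the first two points, the tuples $(P^2,\dots,P^k)$ and $(Q^2,\dots,Q^k)$ each have density at most $2^{Lk}$ with respect to the uniform distribution. By Lemma 3.3(a), the expectation is within $2^{Lk+k+2-d/2}$ of
$$I'=\mathbb E\big[(-1)^{g^0+g^1}M_u(P^0,P^1)\,M'_v(Q^0,Q^1)\big].$$

*Removing $M_u$.* We claim that for all families $\psi_v,\psi'_v:Z\times\mathcal B\to[-1,1]$,
$$\big|\mathbb E\big[(-1)^{g^0+g^1}M_u(P^0,P^1)\,\psi_v(Q^0)\psi'_v(Q^1)\big]\big|\le2^{-4k}. \tag{2}$$
Let $G_u$ be the kernel on $Z\times\mathcal A$ such that, for every function $H$,
$$\mathbb E_{P,P'}G_u(P,P')H(P,P')=\mathbb E\big[(-1)^{g^0+g^1}H(P^0,P^1)\,\psi_v(Q^0)\psi'_v(Q^1)\mid u\big].$$
The points $z^0,z^1$ are uniform and independent of $u,a^0,a^1$, so $\|G_u\|_\infty\le2^{2L}$. Also $\mathbb E|G_u|\le1$, and hence $\operatorname{tr}G_uG_u^*\le2^{2L}$.

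Fixing the two $Z$-coordinates gives a kernel $G_u^{z,z'}$ on $\mathcal A$. Its bilinear form is
$$(A,A')\mapsto\mathbb E\big[T_{e,p}(A,\psi_v(z,\cdot))\;T_{e,p}(A',\psi'_v(z',\cdot))\mid u\big].$$
Its norm is at most 1 by Cauchy–Schwarz, since $a$ is uniform when $p$ is. For fixed $z,z'$, choose unit vectors $A_u,A'_u$ attaining the norm. Cauchy–Schwarz and Lemma 3.2 give $\mathbb E_u\|G_u^{z,z'}\|\le2^{1-\rho}$. Here and below, $u$ and $v$ are distributed as the ends of a uniform edge. Since $\|G_u\|^2\le\mathbb E_{z,z'}\|G_u^{z,z'}\|^2$, it follows that
$$\|G_u\|\le1,\qquad\mathbb E_u\|G_u\|^2\le2^{1-\rho}.$$
Consequently
$$\big(\operatorname{tr}(G_uG_u^*)^L\big)^{1/(2L)}\le\big(\|G_u\|^{2L-2}\,2^{2L}\big)^{1/(2L)}\le2\|G_u\|^{1/2}.$$
By Lemma 3.3(b) with $q=L$, the left side of (2) is at most
$$2\cdot2^{(1-\rho)/4}+4\cdot2^{2L-d/(2L)}=2^{5/4-5k}+2^{2+2L-10kL}\le2^{-4k}.$$

*Removing $M'_v$.* Given $v$, the pair $(Q^0,Q^1)$ is uniform. Put
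$$H_v(Q,Q')=\mathbb E\big[(-1)^{g^0+g^1}M_u(P^0,P^1)\mid v,\ Q^0=Q,\ Q^1=Q'\big],$$
so that $\|H_v\|_\infty\le1$. We have
$$\operatorname{tr}(H_vH_v^*)^2=\mathbb E\,H_v(Q,Q')H_v(Q,R')H_v(R,Q')H_v(R,R').$$
Fix the best $R,R'$ for each $v$. The last three factors then have the form $\psi_v(Q)\psi'_v(Q')$, so (2) gives $\mathbb E_v\operatorname{tr}(H_vH_v^*)^2\le2^{-4k}$. Lemma 3.3(b) with $q=2$ now gives $|I'|\le2^{-k}+4\cdot2^{-d/4}$.

The three errors $2^{1-d/2}$, $2^{Lk+k+2-d/2}$, and $4\cdot 2^{-d/4}$ total less than $2^{-k}$. Thus $2\,\mathbb ES^2\le6\cdot2^{-k}<2^{-2c}$. □

PROOF OF THEOREM 3.1: Pad $z$ with ignored bits, so that all three bundles have length $n=n_0$. If $\varphi$ is satisfiable, the cascade computes $f$ by Table 1.

Otherwise, draw $(x,y)$ from $\mu$ and $z$ uniformly from $W(x,y)$, with zero padding. For some setting of its coins, an optimal randomized protocol has correlation at least $1/3$ with $(-1)^f$. By Lemma 3.4 and Cauchy–Schwarz, each transcript contributes at most $2^{-c}$. Hence $\mathrm R(f)\ge c-2$.

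For $c=K+3$ the reduction takes polynomial time. For $c=\lceil\log s\rceil$ it takes quasipolynomial time and $n\le c^{O(1)}$, which gives the second statement. □

Theorem 3.1 covers every architecture in which no node reads from all three bundles. It says nothing about a node that reads, for instance, two thirds of each. The next theorem allows such nodes.

**Theorem 3.5** *For every constant $K\ge6$, it is $\mathcal{NP}$ hard to distinguish truth tables computed by the cascade from those computed by no network of at most $K$ nodes that each read at most $2n+1$ inputs. In particular, Complete Loading with $K$ Nodes is $\mathcal{NP}$ complete.*

We will encode $x$ and $y$ so that nodes which each miss a small part of the encoding are no better off than nodes which miss all of it.

Fix $K$, take $c=K+3$, and put $N=2^{n_0}$. Note that $m$ is now a constant. For an integer $\ell$, let $n=4mK^2\ell$. A *box* $X\subseteq\mathbb B^n$ is obtained by choosing $K$ disjoint *groups* of $\ell$ positions and fixing all the other positions. For $\hat x,\hat x'\in X$ and $\omega\in\mathbb B^K$, let $\hat x^\omega$ agree with $\hat x'$ on the groups $i$ with $\omega_i=1$, and with $\hat x$ elsewhere. Given $h:\mathbb B^n\to\mathbb B^{n_0}$, put
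$$\nu_x(\hat x)=N\cdot[h(\hat x)=x].$$

**Lemma 3.6** *For every constant $C$ one can find, in time $N^{O(1)}$, an integer $\ell=O(n_0)$ and a map $h$ such that*
$$\Big|\mathbb E_{\hat x'\in X}\prod_{\omega\in\Omega}\big(\nu_x(\hat x^\omega)-1\big)\Big|\le N^{-C} \tag{3}$$
*for every box $X$, every $\hat x\in X$, every $x$, and every nonempty $\Omega\subseteq\mathbb B^K\setminus\{0\}$.*

PROOF: For $\ell\ge n_0$ there are at most $2^{C_1\ell}$ conditions, where $C_1$ depends only on $K$ and $m$. Fix an even $q>4C_1$. Choose $h$ from a $q2^K$-wise independent family of size $2^{O(n)}$, such as truncated polynomials of degree less than $q2^K$ over $\mathrm{GF}(2^n)$.

Consider one condition. Restrict the average to those $\hat x'$ that differ from $\hat x$ in every group. This changes it by at most $2K2^{-\ell}N^{2^K}$. The $q$th moment of the restricted average is the same as for a uniformly random $h$, so we estimate it for such an $h$.

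For different $\omega$, the strings $\hat x^\omega$ now range over disjoint sets. Pick one $\omega\in\Omega$, let $n_\omega\ge2^\ell-1$ be the size of its set, and fix $h$ outside that set. The average becomes a sum of $n_\omega$ independent terms of mean zero, each bounded by $N^{2^K}/n_\omega$. Its $q$th moment is therefore at most $(qN^{2^{K+1}}/n_\omega)^{q/2}$.

If $\ell$ is a large enough multiple of $n_0$, Markov's inequality shows that (3) fails with probability at most $2^{-q\ell/4}$. Hence some member of the family meets all the conditions. Exhaustive search finds it in time $2^{O(n)}$. □

Fix boxes $X$ and $Y$, and regard $\nu_x$ as a function on $X$ and $\nu_y$ as a function on $Y$. Call a function on $X\times Y$ *$X$-simple* if it is a product of $K$ functions with values in $[-1,1]$, the $i$th of which does not depend on the $i$th group of $\hat x$. Let $\|\Psi\|_X$ be the least sum of absolute coefficients in an expression of $\Psi$ as a linear combination of $X$-simple functions. Define *$Y$-simple* and $\|\Psi\|_Y$ symmetrically. Both norms are submultiplicative. Say that $\Psi$ *has level* $\lambda$ if both are at most $N^\lambda$.

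For a function $\Psi$ on $X\times Y$, put
$$\Psi^\dagger(\hat x,\hat y)=\mathbb E_{\hat x'}\prod_{\omega\ne0}\Psi(\hat x^\omega,\hat y).$$
As in Babai, Nisan, and Szegedy [5], $K$ applications of Cauchy–Schwarz show that for every $X$-simple $\Theta$ and every $\hat y$,
$$|\mathbb E_{\hat x}\Psi\Theta|^{2^K}\le\mathbb E_{\hat x}\Psi\Psi^\dagger. \tag{4}$$

Take $C\ge2$. By (3) with $\Omega=\{(1,\dots,1)\}$, we have $|\mathbb E\nu_x-1|\le1/4$. Expanding $1+\nu_x=2+(\nu_x-1)$ and using (3) gives
$$(1+\nu_x)^\dagger\le3^{2^K}\quad\text{everywhere}. \tag{5}$$
Applying (4) to $\nu_x-1$ and using (3) again gives, for all $\Theta$,
$$|\mathbb E(\nu_x-1)\Theta|\le\zeta\|\Theta\|_X,\qquad\text{where }\zeta=(3N^{-C})^{1/2^K}. \tag{6}$$
The symmetric statements hold for $\nu_y$ and $Y$. Since $N\ge2$, for any constant $\lambda$ we can make $\zeta N^\lambda$ as small as we please by increasing $C$, independently of $N$.

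The next two lemmas adapt the energy argument and the dual functions of Green and Tao [9]. In both, $J$ is a fixed finite set, $\Delta\subseteq[0,1]^J$ is a fixed nonempty compact convex set, and $0<\varepsilon<1$. No constant depends on $N$ or on the boxes.

**Lemma 3.7** *For every function $\Lambda:\mathbb N\to\mathbb N$ there is a $\lambda^*$ such that the following holds for all large enough $C$. For each $\alpha:X\times Y\to\Delta$ and each $x$, there are $\lambda\le\lambda^*$ and $\bar\alpha:X\times Y\to\Delta$, with coordinates of level $\lambda$, such that*
$$|\mathbb E(\nu_x\alpha_j-\bar\alpha_j)\Theta|\le\varepsilon$$
*for all $j\in J$ and all $\Theta$ of level $\Lambda(\lambda)$ with $|\Theta|\le1$. The same holds with $\nu_y$ in place of $\nu_x$.*

PROOF: Start with a constant $\bar\alpha$ and $\lambda=0$. The *energy* $\mathbb E\,\nu_x\|\alpha-\bar\alpha\|_2^2$ is nonnegative and at most $2|J|$.

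Suppose $j$ and $\Theta$ violate the conclusion. Change the sign of $\Theta$ if necessary. For large $C$, applying (6) to $\bar\alpha_j\Theta$ gives $\mathbb E\,\nu_x(\alpha_j-\bar\alpha_j)\Theta\ge\varepsilon/2$. Adding $\varepsilon\Theta/4$ to $\bar\alpha_j$ then lowers the energy by at least $\varepsilon^2/4-\varepsilon^2/8=\varepsilon^2/8$. The result takes values in $[-1,2]^J$.

Applying the nearest-point map onto $\Delta$ would not raise the energy. Apply instead a Bernstein polynomial of that map on $[-1,2]^J$, of fixed degree large enough that the energy differs by at most $\varepsilon^2/16$. Its values are convex combinations of points of $\Delta$, so they lie in $\Delta$. By submultiplicativity, the new $\bar\alpha$ has a level bounded in terms of $\lambda$, $\Lambda(\lambda)$, $\Delta$, and $\varepsilon$.

Each round lowers the energy by at least $\varepsilon^2/16$, so there are at most $32|J|/\varepsilon^2$ rounds. This bounds all levels in advance, and $C$ is chosen afterwards. □

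**Lemma 3.8** *The following holds for all large enough $C$. Let $\alpha,\beta:X\times Y\to\Delta$, where each $\alpha_j$ is $Y$-simple and each $\beta_j$ is $X$-simple. Then there are functions $\bar\alpha^x,\bar\beta^y:X\times Y\to\Delta$ such that, for all $x$, $y$, and $j$,*
$$\big|\mathbb E\,\nu_x\nu_y\alpha_j\beta_j-\mathbb E\,\bar\alpha^x_j\bar\beta^y_j\big|\le\varepsilon .$$

PROOF: Obtain $\bar\alpha^x$ from Lemma 3.7 with $\Lambda(\lambda)=2^K(\lambda+2)$ and an accuracy $\varepsilon'$ to be chosen. Let $\lambda\le\lambda^*$ be its level, and put $\Psi=\nu_x\alpha_j-\bar\alpha_j^x$.

Since $|\Psi|\le1+\nu_x$, inequality (5) gives $|\Psi^\dagger|\le3^{2^K}$. For fixed $\hat x'$, each factor in the definition of $\Psi^\dagger$ ignores some group of $\hat x$, so $\|\Psi^\dagger\|_X\le(N+1)^{2^K}$. Also $\|\Psi\|_Y\le N+N^\lambda\le N^{\lambda+2}$. Substituting $\hat x^\omega$ for $\hat x$ preserves $Y$-simplicity, so $\|\Psi^\dagger\|_Y\le N^{\Lambda(\lambda)}$. Thus $\Psi^\dagger$ has level $\Lambda(\lambda)$, and Lemma 3.7 gives
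$$\mathbb E\,\Psi\Psi^\dagger\le3^{2^K}\varepsilon'.$$
By (4), Hölder's inequality, and (6) for $\nu_y$,
$$|\mathbb E\,\nu_y\Psi\beta_j|\le2\big(\mathbb E\,\nu_y\Psi\Psi^\dagger\big)^{1/2^K}\le2\big(3^{2^K}\varepsilon'+\zeta\|\Psi\Psi^\dagger\|_Y\big)^{1/2^K}.$$
This is at most $\varepsilon/2$ if we choose $\varepsilon'$ small and then $C$ large.

Now obtain $\bar\beta^y$ from Lemma 3.7, applied to $\beta$ and $\nu_y$, with accuracy $\varepsilon/2$ and with $\Lambda$ constantly equal to the $\lambda^*$ above. Every $\bar\alpha^x_j$ is an admissible $\Theta$, so
$$|\mathbb E(\nu_y\beta_j-\bar\beta^y_j)\bar\alpha^x_j|\le\varepsilon/2 .$$
Adding the two estimates proves the lemma. □

PROOF OF THEOREM 3.5: Let $J=Z\times Z$ and $\varepsilon=2^{-2c}$. Let $\Delta$ be the convex hull of the vectors $(\sigma_z\sigma_{z'})_{z,z'}$ with $\sigma\in\{0,1\}^Z$. These depend only on $K$. Take $C$ from Lemma 3.8, and then $\ell$ and $h$ from Lemma 3.6. Cut $\hat z\in\mathbb B^n$ into $m$ segments of length $4K^2\ell$, and let $z\in Z$ be the vector of their parities. Define
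$$F(\hat x,\hat y,\hat z)=f(h(\hat x),h(\hat y),z).$$
Since $n=O(\log s)$, the table of $F$ can be written in polynomial time. If $\varphi$ is satisfiable, the cascade computes $F$, because each node can decode the two bundles that it reads.

Suppose $\varphi$ is unsatisfiable, and that $F$ is computed by at most $K$ nodes, each reading at most $2n+1$ inputs. Call a node *light* if it reads fewer than $4K\ell$ bits of $\hat z$. Every segment contains a position that no light node reads. Keep one such position in each segment and set the others to zero, so that $\hat z$ is identified with $z$.

A node that is not light misses at least $4K\ell-1$ bits of $(\hat x,\hat y)$, and hence at least $K\ell$ bits of one of these two bundles. We can therefore greedily assign to these nodes disjoint groups of $\ell$ positions, each lying in one bundle and unread by its node. Add further groups until each of the two bundles has $K$, and fix the remaining positions. This defines boxes $X$ and $Y$.

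Fix a vector of values for the nodes. The network takes these values exactly when each node is consistent with its inputs and with the prescribed values of its predecessors. The indicator of this event is a product $\gamma\,\alpha_z\beta_z$ of Boolean functions on $X\times Y$. Here $\gamma$ comes from the light nodes and does not depend on $z$, while $\alpha_z$ is $Y$-simple and $\beta_z$ is $X$-simple.

There are at most $2^K$ such events. They partition the inputs, and $F$ is constant on each. Also $1/2\le\mathbb E\,\nu_x\nu_y\le2$. Hence one of the events satisfies
$$\mathbb E_{(x,y)\sim\mu}\,\mathbb E_{\hat x,\hat y}\;\nu_x\nu_y\,\Big|\mathbb E_{z\in W(x,y)}(-1)^{f(x,y,z)}\alpha_z\beta_z\Big|\ge2^{-K-1}.$$
By Cauchy–Schwarz,
$$\mathbb E_{(x,y)\sim\mu}\,\mathbb E_{z,z'\in W(x,y)}(-1)^{f(x,y,z)+f(x,y,z')}\;\mathbb E_{\hat x,\hat y}\,\nu_x\nu_y\,(\alpha_z\alpha_{z'})(\beta_z\beta_{z'})\ge2^{-2K-3}. \tag{7}$$

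Apply Lemma 3.8 to the $\Delta$-valued functions $(\alpha_z\alpha_{z'})_{z,z'}$ and $(\beta_z\beta_{z'})_{z,z'}$. At a cost of $\varepsilon$, it replaces the innermost average in (7) by $\mathbb E_{\hat x,\hat y}\,\bar\alpha^x_{z,z'}\bar\beta^y_{z,z'}$.

Now fix $(\hat x,\hat y)$. By the definition of $\Delta$, we can choose random Boolean functions $\alpha'(x,\cdot)$ and $\beta'(y,\cdot)$, independently for each $x$ and each $y$, such that
$$\mathbb E\,\alpha'(x,z)\alpha'(x,z')=\bar\alpha^x_{z,z'},\qquad\mathbb E\,\beta'(y,z)\beta'(y,z')=\bar\beta^y_{z,z'}.$$
The modified left side of (7) is thus an average of quantities bounded by Lemma 3.4. It follows that $2^{-2K-3}\le2\cdot2^{-2c}=2^{-2K-5}$, a contradiction. □

## 4 Conclusion and Open Problems

The hardness of loading a small network does not depend on missing data or on an imposed architecture. A learner may be shown the correct output on every input, be told that six nodes suffice, and be allowed any fixed number of nodes of that fan-in, wired as it pleases. Unless $\mathcal P=\mathcal{NP}$, it still cannot always succeed in polynomial time.

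Theorem 3.1 also limits what can be hoped for in communication complexity. Suppose that some quantity computable from the table in polynomial time were bounded by a function of $\mathrm D(f)$, and in turn bounded $\mathrm D(f)$, as rank does for two players. It would separate the two cases of the theorem for large $K$. So unless $\mathcal P=\mathcal{NP}$, there is no efficiently computable analogue of rank for three players, however weak the required relationship. The same applies to $\mathrm R(f)$.

Several questions remain. Our six nodes are look-up tables of large fan-in, and the method says nothing about minimizing circuits of fan-in two. We do not know whether fewer than six nodes suffice, whether Theorem 3.5 holds when the learner's nodes may read 99 per cent of the inputs, or whether the gap in Theorem 3.1 can be widened to 6 versus $\Omega(n)$.
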